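\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathop{\rm E}\nolimits}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\Cov}{\mathop{\rm Cov}\nolimits}
\newcommand{\Dto}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\R}{\mathbb R}
\begin{document}

\title{A short proof of the Brownian limit in the martingale-transform
test for the conditional variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parametric model for the variance function in nonparametric regression
can be checked with partial sums of squared pseudo residuals. Dette and
Hetzler (2008b) standardized these sums by a kernel estimate and showed
that their martingale transform has a time-changed Brownian motion as its
limit. We give a short, self-contained proof of this theorem. The main
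difficulty is that the kernel estimate depends on the residuals which it
standardizes. We remove this dependence by setting the errors to zero along
a few arithmetic progressions, after which Doob's inequality applies. No
linearization in the kernel estimate and no uniform rate of convergence is
needed. The argument covers difference sequences of every order and local
linear weights, and it allows larger bandwidths than the original one.
\end{abstract}

\section{Introduction}

Suppose that the observations follow the nonparametric regression model
\begin{equation}\label{model}
Y_i=m(t_i)+\sigma(t_i)\eps_i,\qquad i=1,\dots,n,
\end{equation}
with unknown functions $m$ and $\sigma^2$ and independent errors satisfying
$\E\eps_i=0$ and $\E\eps_i^2=1$. The design points are given by
\begin{equation}\label{design}
F(t_i)=\frac{i}{n+1},\qquad i=1,\dots,n,
\end{equation}
where the distribution function $F$ has a positive density $f$ on $[0,1]$.
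Errors and design points may depend on $n$, which is not shown in the
notation. Given a vector $g=(\sigma_1^2,\dots,\sigma_d^2)^T$ of linearly
independent functions, the hypothesis of interest is
\begin{equation}\label{null}
H_0:\ \sigma^2=g^T\theta\quad\mbox{for some }\theta\in\R^d .
\end{equation}
Tests for a constant variance in this model were given by Dette and Munk
(1998) among others, and general parametric classes were treated by Dette,
Neumeyer and Van Keilegom (2007). Dette and Hetzler (2008a) based a
bootstrap test on partial sums of squared pseudo residuals, which requires
very little smoothness. In a second paper, Dette and Hetzler (2008b)
standardized each summand with a kernel estimate $\hat\beta$ of the local
long-run variance $\beta$ and applied the transform of Khmaladze (1981)
[see Stute, Thies and Zhu (1998) or Khmaladze and Koul (2004) for its use
in regression]. Their main result, Theorem 4.1 with its Corollary 4.2,
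states that the transformed process converges to a Brownian motion in time
$F$, so that no bootstrap is required.

The only proof known to us is the original one. It linearizes in
$\hat\beta-\beta$, expands the linear term into five multiple sums, and
bounds these by moment calculations and a uniform rate of Mack and
Silverman (1982). This step is carried out for first order differences and
constant variance, with details left to Hetzler (2008). The estimated and
the exact transform are then compared through nine further terms and a
lemma of Koul (2002).

Our aim is to replace these calculations by one observation. Divide the
indices into their residue classes modulo $\ell$. Each class occupies a
fraction of about $1/\ell$ of every smoothing window, so removing the
errors which enter its pseudo residuals changes $\hat\beta$ by
$O(1/\ell)$. After this change the sum over the class has conditionally
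independent terms. If $\rho$ bounds the root mean squared error of
$\hat\beta$, the total effect of estimating $\beta$ is therefore of order
at most
\[
\sqrt n/\ell+\rho\sqrt\ell ,
\]
uniformly in time. This tends to zero for a suitable $\ell$ whenever
$\rho=o(n^{-1/4})$. The theorem then follows from an ordinary invariance
principle and the continuous mapping theorem.

Conditioning on an estimate computed from the other observations is the
classical idea of sample splitting [see Bickel (1982), Schick (1986) or
Chernozhukov et al.\ (2018), and Velez (2024) for a growing number of
folds]. It is also known that splitting can be avoided if the estimate is
insensitive to single observations [see Schick (1987)]. Closest to our
argument are Chen, Syrgkanis and Austern (2022) and, for dependent data,
Cao and Leung (2025). These authors bound a complete sum by resampling one
or two observations, or their neighbourhoods, at a time. We need the
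maximum over all partial sums, and we obtain it by removing whole residue
classes. The splitting takes place only in the proof, and the test itself
is unchanged.

Section 2 contains the assumptions and the invariance principle, and
Section 3 identifies the transform of the limiting process. The theorem of
Dette and Hetzler is stated and proved in Section 4, where Remark 4.3
discusses the conditions which are implicit in its original formulation.
The two estimates concerning $\hat\beta$ are proved in the appendix.

\section{The partial sum process of the pseudo residuals}

Throughout, the functions $m,\sigma^2,f,\sigma_1^2,\dots,\sigma_d^2$ are
Lipschitz continuous of order $\gamma>\frac12$, and $\sigma^2$ is positive
on $[0,1]$. The eighth moments of the errors are uniformly bounded, and
$\E\eps_i^4=m_4(t_i)$ for a function $m_4$ which is Lipschitz continuous of
the same order. We write $\|X\|_p=(\E|X|^p)^{1/p}$ and let $C$ denote
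constants that depend neither on $n$ nor on any running index.
Inequalities are asserted for sufficiently large $n$.

Let $F_n$ be the empirical distribution function of $t_1,\dots,t_n$.
Integrals with respect to step functions include both endpoints. By
(\ref{design}),
\begin{equation}\label{spacing}
C^{-1}|i-j|/n\le|t_i-t_j|\le C|i-j|/n ,
\end{equation}
and the convergence of Riemann sums gives
\begin{equation}\label{riemann}
\sup_t\Big|\int_0^t\psi\,dF_n-\int_0^t\psi\,dF\Big|\to0
\end{equation}
uniformly over every bounded equicontinuous family of functions $\psi$.

Fix numbers $d_0,\dots,d_r$ with $\sum d_j=0$ and $\sum d_j^2=1$, and put
$e_i=\sigma(t_i)\eps_i$. For $i>r$ the pseudo residuals, their random parts
and the centered squares of the latter are
\[
R_i=\sum_{j=0}^rd_jY_{i-j},\qquad L_i=\sum_{j=0}^rd_je_{i-j},\qquad
Z_i=L_i^2-\E L_i^2 .
\]
For $i\le r$ we set $R_i=Z_i=0$. The $Z_i$ are centered and $r$-dependent,
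and $\|Z_i\|_4\le C$. Define
\[
c_k=\sum_{j=0}^{r-k}d_jd_{j+k},\qquad\delta_r=\sum_{k=1}^rc_k^2,\qquad
\beta=(m_4-1+4\delta_r)\sigma^4,\qquad\beta_i=\beta(t_i).
\]
Since $m_4\ge1$ and $c_1+\dots+c_r=-\frac12$, the function $\beta$ is
bounded away from zero.

We use two textbook facts about centered $k$-dependent variables
$\xi_1,\dots,\xi_n$, where $k$ is fixed. First, for fixed $p\ge2$,
\begin{equation}\label{MZ}
\Big\|\sum_i\xi_i\Big\|_p\le C\Big(\sum_i\|\xi_i\|_p^2\Big)^{1/2}.
\end{equation}
This is the Marcinkiewicz--Zygmund inequality, applied to each residue
class modulo $k+1$. Second, if the rows of a triangular array are of this
kind, have uniformly bounded fourth moments and satisfy
$n^{-1}\Var(\sum\xi_i)\to v$, then $n^{-1/2}\sum\xi_i\Dto{\cal N}(0,v)$
[see Berk (1973); the case $v=0$ is trivial].

In what follows $W$ is a standard Brownian motion and $B=W\circ F$. The
next result is a routine invariance principle of the type used by Dette and
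Hetzler (2008a).

{\bf Theorem 2.1.} {\it Let $\psi$ be a continuous vector-valued function
on $[0,1]$, and put
\[
V_n(t)=\frac{\sqrt n}{n-r}\sum_{t_i\le t}\psi(t_i)\beta_i^{-1/2}Z_i .
\]
Then $V_n=\tilde V_n+o_p(1)$ uniformly on $[0,1]$, where the processes
$\tilde V_n$ are continuous and converge weakly, for the uniform norm, to
$\{\int_0^t\psi\,dB\}_{t\in[0,1]}$.}

{\bf Proof.} The variables $e_a^2-\sigma^2(t_a)$ and $e_ae_b$ $(a>b)$ are
pairwise uncorrelated, with variances $(m_4(t_a)-1)\sigma^4(t_a)$ and
$\sigma^2(t_a)\sigma^2(t_b)$, and
\[
Z_i=\sum_{j=0}^rd_j^2\big(e_{i-j}^2-\sigma^2(t_{i-j})\big)
+2\sum_{k=1}^r\sum_{j=0}^{r-k}d_jd_{j+k}\,e_{i-j}e_{i-j-k}.
\]
If $2r<i\le n-r$, each centered square in this formula has coefficient $1$
in $\sum_lZ_l$, and each product at lag $k$ has coefficient $2c_k$. Hence
$\sum_l\Cov(Z_i,Z_l)=\beta_i+O(n^{-\gamma})$. Only $|l-i|\le r$
contributes, so for every piecewise continuous function $b$
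\[
\frac1n\Var\Big(\sum_ib(t_i)Z_i\Big)\to\int_0^1b^2\beta\,dF .
\]
The central limit theorem above and the Cram\'er--Wold device give the
convergence of the finite dimensional distributions of $V_n$.

Let $\tilde V_n$ interpolate $V_n$ linearly between the design points and
be constant on $[0,t_1]$ and $[t_n,1]$. Then
$\sup|V_n-\tilde V_n|\le Cn^{-1/2}\max|Z_i|=O_p(n^{-1/4})$. From
(\ref{spacing}) and (\ref{MZ}) we get
$\E|\tilde V_n(t)-\tilde V_n(s)|^4\le C|t-s|^2$, first at the design points
and then everywhere by interpolation. As $\tilde V_n(0)=0$, this moment
bound implies tightness [see Billingsley (1968), Theorem 12.3].
\hfill$\Box$

\section{The martingale transform of the process $B$}

Define
\[
q=\beta^{-1/2}g,\qquad H(y)=\int_y^1qq^T\,dF .
\]
From now on $t_0\in(0,1)$ is any point at which $H(t_0)$ is nonsingular.
Then $H^{-1}$ exists and is continuous on $[0,t_0]$, and the transform of
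$B$ is
\begin{equation}\label{TB}
(TB)(t)=B(t)-\int_0^tq^TH^{-1}U\,dF,\qquad U(y)=\int_y^1q\,dB .
\end{equation}
The following fact is due to Khmaladze (1981). We include a verification.

{\bf Theorem 3.1.} {\it On $[0,t_0]$ the processes $TB$ and $B$ have the
same distribution.}

{\bf Proof.} Put $G(t)=\int_0^tH^{-1}q\,dF$ and $u=1-G^Tq$. Interchanging
the integrals in (\ref{TB}) gives $(TB)(t)=\int_0^1\lambda_t\,dB$, where
$\lambda_t=u$ on $[0,t]$ and $\lambda_t=-G(t)^Tq$ on $(t,1]$. Thus $TB$ is
a continuous centered Gaussian process. By the product rule,
\[
d(HG)=qu\,dF,\qquad d(G^THG)=(1-u^2)\,dF .
\]
For $s\le t$ the first identity yields
$\int_s^1q\lambda_t\,dF=\int_s^tqu\,dF-H(t)G(t)=-H(s)G(s)$. Together with
the second this gives the covariance
\[
\int_0^1\lambda_s\lambda_t\,dF=\int_0^su^2\,dF+G(s)^TH(s)G(s)=F(s),
\]
which is that of $B$. \hfill$\Box$

\section{The martingale transform of the process $A_n^1$}

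We now describe the estimates of Dette and Hetzler (2008b). They are built
from the weights and residuals
\[
w_{ij}=\frac{K((t_j-t_i)/h)}{\sum_{l=1}^nK((t_l-t_i)/h)},\qquad
\hat e_j=Y_j-\sum_{k=1}^nw_{jk}Y_k .
\]
For $x\in\R^n$ let $P_j(x)=x_j^4+(4\delta_r-1)x_j^2x_{j+r+1}^2$, where
coordinates beyond $n$ are read as zero. The estimate of $\beta_i$ is
\begin{equation}\label{betahat}
\hat\beta_i=\hat\beta(t_i)=\sum_{j=1}^nw_{ij}P_j(\hat e).
\end{equation}
The bandwidth $h=h_n$ and the kernel are subject to the following
conditions.
\begin{description}
\item[(H)] $nh^2\to\infty$ and $nh^{4\gamma}\to0$.
\item[(K)] $0\le K\le1$, $K=0$ outside $[-1,1]$, and $K\ge\kappa>0$ on
$[-\frac12,\frac12]$.
\end{description}
Since $\gamma>\frac12$, condition (H) holds for the bandwidths of order
$n^{-1/(2\gamma+1)}$ used in the original paper. With $N=nh$, it follows
from (\ref{spacing}) and (K) that the denominator of $w_{ij}$ is at least
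$N/C$. Therefore
\begin{equation}\label{weights}
\sum_jw_{ij}=1,\qquad|w_{ij}|\le C/N,\qquad
w_{ij}=0\ \mbox{ if }|i-j|>CN .
\end{equation}
No other property of the weights will be used. The appendix shows that
\begin{equation}\label{unif}
\max_{i\le n}|\hat\beta_i-\beta_i|=o_p(1)
\end{equation}
and that, for every bounded function $b$ and every $\phi:\R\to\R$ with
$|\phi(x)-\phi(y)|\le C|x-y|$,
\begin{equation}\label{key}
\max_{k\le n}\Big|\frac1{\sqrt n}\sum_{i\le k}b(t_i)Z_i
\{\phi(\hat\beta_i)-\phi(\beta_i)\}\Big|=o_p(1).
\end{equation}

Put $\hat q=\hat\beta^{-1/2}g$ and $\hat A=\int_0^1gg^T\,dF_n$. The process
to be transformed is
\[
A_n^1(t)=C_n^1(t)-\Big(\int_0^t\hat q^T\,dF_n\Big)\hat A^{-1}
\frac{\sqrt n}{n-r}\sum_{i=1}^ng(t_i)Z_i,
\]
where
\[
C_n^1(t)=\frac{\sqrt n}{n-r}\sum_{t_i\le t}\hat\beta_i^{-1/2}Z_i .
\]
With $H_n(y)=\int_y^1\hat q\hat q^T\,dF_n$, the empirical transform of a
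step function $\eta$ with jumps at the design points is
\begin{equation}\label{Tn}
(T_n\eta)(t)=\eta(t)-\int_0^t\hat q(y)^TH_n^{-1}(y)
\Big(\int_y^1\hat q\,d\eta\Big)F_n(dy),\qquad t\le t_0 .
\end{equation}
We shall see that these expressions exist with probability tending to one.
On the exceptional event they may be defined arbitrarily. The test uses the
observable process
\[
\hat S(t)=\frac1{n-r}\sum_{t_i\le t}\hat\beta_i^{-1/2}R_i^2
-\int_0^t\hat q^T\hat\theta\,dF_n,\qquad
\hat\theta=\frac{\hat A^{-1}}{n-r}\sum_{i=1}^ng(t_i)R_i^2 .
\]
If $g^T\theta^*$ is the best approximation of $\sigma^2$ in $L^2(F)$, the
target of $\hat S$ and its empirical counterpart are
\[
S(t)=\int_0^t\beta^{-1/2}(\sigma^2-g^T\theta^*)\,dF,\qquad
S_n(t)=\int_0^t\hat\beta^{-1/2}(\sigma^2-g^T\theta^*)\,dF_n .
\]
Both vanish under $H_0$.

{\bf Theorem 4.1} [Dette and Hetzler (2008b)]. {\it Suppose that the
assumptions of Section 2, (H) and (K) hold, and let $t_0\in(0,1)$ be such
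that $H(t_0)$ is nonsingular. Then, whether or not $H_0$ is true,
\[
T_nA_n^1\Dto W\circ F\qquad\mbox{in }D[0,t_0].
\]}

{\bf Corollary 4.2.} {\it Under the same assumptions
$\sqrt n\,T_n(\hat S-S_n)\Dto W\circ F$ in $D[0,t_0]$. In particular, under
$H_0$ the process $\Lambda_n=\sqrt n(\hat S-S)$ satisfies
\[
T_n\Lambda_n\Dto W\circ F\qquad\mbox{in }D[0,t_0].
\]}

{\bf Proof of Theorem 4.1.} Let $c=\frac12\min\beta$. By (\ref{unif}) and
(\ref{riemann}), $H_n=H+o_p(1)$ uniformly. So, with probability tending to
one, all $\hat\beta_i$ exceed $c$ and $H_n$ is invertible on $[0,t_0]$, and
we have
\begin{equation}\label{coef}
\max_{t_i\le t_0}\big|\hat q(t_i)^TH_n^{-1}(t_i)-q(t_i)^TH^{-1}(t_i)\big|
=o_p(1).
\end{equation}
If $\eta(t)=\int_0^t\hat q^Tv\,dF_n$ for a possibly random vector $v$, then
$\int_y^1\hat q\,d\eta=H_n(y)v$. Consequently
\begin{equation}\label{kill}
T_n\Big(\int_0^{\textstyle\cdot}\hat q^Tv\,dF_n\Big)=0 ,
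\end{equation}
and, as in the original proof, $T_nA_n^1=T_nC_n^1$. For $\eta=C_n^1$ the
inner integral in (\ref{Tn}) is
\[
\hat U_n(y)=\frac{\sqrt n}{n-r}\sum_{t_i\ge y}g(t_i)\hat\beta_i^{-1}Z_i .
\]
Apply (\ref{key}) with $\phi(x)=(x\vee c)^{-1/2}$, $b=1$, and with
$\phi(x)=(x\vee c)^{-1}$, $b=\sigma_j^2$. This shows that replacing
$\hat\beta_i$ by $\beta_i$ changes $C_n^1$ and $\hat U_n$ uniformly by
$o_p(1)$. Theorem 2.1 with $\psi=(1,q^T)^T$ therefore provides continuous
processes $\tilde C_n$ and $\tilde U_n$ such that, in the uniform norm,
\[
(C_n^1,\hat U_n)=(\tilde C_n,\tilde U_n)+o_p(1),\qquad
(\tilde C_n,\tilde U_n)\Dto(B,U).
\]
Hence, uniformly in $t\le t_0$,
\begin{align*}
(T_nA_n^1)(t)&=\tilde C_n(t)-\int_0^tq^TH^{-1}\tilde U_n\,dF_n+o_p(1)\\
&=\tilde C_n(t)-\int_0^tq^TH^{-1}\tilde U_n\,dF+o_p(1).
\end{align*}
The first equality uses (\ref{coef}). The second uses (\ref{riemann}),
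because by tightness $\tilde U_n$ lies in a fixed bounded equicontinuous
family with probability arbitrarily close to one. Apart from the remainder,
the last line is a fixed bounded linear map applied to
$(\tilde C_n,\tilde U_n)$. It converges weakly to $TB$, and Theorem 3.1
completes the proof. \hfill$\Box$

{\bf Proof of Corollary 4.2.} With
$\nu_i=\frac n{n-r}(R_i^2-Z_i)-\sigma^2(t_i)$ and
$\eta_n(t)=n^{-1/2}\sum_{t_i\le t}\hat\beta_i^{-1/2}\nu_i$ we have
\[
\sqrt n\,(\hat S-S_n)(t)=C_n^1(t)+\eta_n(t)
-\sqrt n\int_0^t\hat q^T(\hat\theta-\theta^*)\,dF_n ,
\]
and $T_n$ annihilates the last term by (\ref{kill}). For $i>r$, Lipschitz
continuity gives $|R_i-L_i|\le Cn^{-\gamma}$ and
$|\E L_i^2-\sigma^2(t_i)|\le Cn^{-\gamma}$. Thus
$\sum_i\E|\nu_i|\le C(1+n^{1-\gamma})=o(\sqrt n)$, and the total variation
of $\eta_n$ is $o_p(1)$. By (\ref{unif}), (\ref{Tn}) and (\ref{coef}) this
implies $\sup_{t\le t_0}|T_n\eta_n|=o_p(1)$. Since $T_nC_n^1=T_nA_n^1$,
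Theorem 4.1 applies. \hfill$\Box$

{\bf Remark 4.3.} Our formulation is more explicit than that of Dette and
Hetzler (2008b) in three respects.

(a) They write the bandwidth condition as $h=O(n^{-1/(2\gamma+1)})$, which
implies $nh^{4\gamma}\to0$. The other half of (H), $nh^2\to\infty$, is used
repeatedly in their appendix. Some lower bound is indispensable: if $h$ is
smaller than all spacings of the design, then $\hat e=0$ and $\hat\beta=0$,
and the statistic does not exist.

(b) The positivity of $\sigma^2$ is implicit in their use of $1/\beta$ as a
Lipschitz continuous weight. The nonsingularity of $H(t_0)$, without which
$T$ is undefined, means that the components of $g$ are linearly independent
on $[t_0,1]$. They infer it from independence on $[0,1]$. This is valid for
analytic functions, for instance, but fails for
$g(t)=(1,t\wedge\frac12)^T$.

(c) Their corollary does not mention $H_0$, and it is applied under $H_0$
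to obtain critical values. Under a fixed alternative, $T_n\Lambda_n$ would
require $\hat\beta$ between the design points, and $\Lambda_n$ contains the
additional term $\sqrt n(S_n-S)$, which is of first order in
$\hat\beta-\beta$. In that case we assert the limit only with the centering
$S_n$.

{\bf Remark 4.4.} The results also hold for the local linear weights
\[
w_{ij}=\frac{K(x_j)(s_2-s_1x_j)}{s_0s_2-s_1^2},\qquad
x_j=\frac{t_j-t_i}h,\qquad s_p=\sum_jK(x_j)x_j^p .
\]
Indeed, $|s_p|\le CN$, and at least $N/C$ of the $x_j$ lie in
$[-\frac12,\frac12]$, with spacings at least $1/(CN)$. Hence
$s_0s_2-s_1^2=\sum_{j<l}K(x_j)K(x_l)(x_j-x_l)^2\ge N^2/C$, and
(\ref{weights}) follows.

\section{Appendix: Proofs of (\ref{unif}) and (\ref{key})}

Put $\rho=h^\gamma+N^{-1/2}$. From (H) and $\gamma>\frac12$ we obtain
\begin{equation}\label{rates}
n^{1/4}\rho\to0,\qquad\rho^2/h\to0,\qquad n/N^2\to0 .
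\end{equation}
If the coordinates of two random vectors $x,y$ are bounded in $L^8$, then
changing one factor at a time and using H\"older's inequality gives
\begin{equation}\label{holder}
\|P_j(x)-P_j(y)\|_2\le
C\big(\|x_j-y_j\|_8+\|x_{j+r+1}-y_{j+r+1}\|_8\big).
\end{equation}
By (\ref{MZ}) and (\ref{weights}), the difference
\[
\hat e_j-e_j=\sum_kw_{jk}\{m(t_j)-m(t_k)\}-\sum_kw_{jk}e_k
\]
has $L^8$-norm at most $C\rho$. So $\Delta_j=P_j(\hat e)-P_j(e)$ satisfies
$\|\Delta_j\|_2\le C\rho$. The variables $\xi_j=P_j(e)-\E P_j(e)$ are
$(r+1)$-dependent and bounded in $L^2$. Moreover
$\E P_j(e)=\beta_j+O(n^{-\gamma})$, except for the last $r+1$ indices,
whose total weight is $O(1/N)$. It follows that
\begin{equation}\label{decomp}
\hat\beta_i-\beta_i=\sum_jw_{ij}\Delta_j+\sum_jw_{ij}\xi_j+O(\rho),
\end{equation}
where the remainder is deterministic and uniform in $i$. The triangle
inequality for the first sum and (\ref{MZ}) for the second yield
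\begin{equation}\label{mse}
\|\hat\beta_i-\beta_i\|_2\le C\rho .
\end{equation}

{\bf Proof of (\ref{unif}).} By the Cauchy--Schwarz inequality,
\[
\E\max_i\Big|\sum_jw_{ij}\Delta_j\Big|^2
\le\frac CN\sum_j\E\Delta_j^2\le C\rho^2/h\to0 .
\]
For the second sum in (\ref{decomp}), fix $M>0$ and write
$\xi_j=\xi_j'+\xi_j''$ with $\xi_j'=\xi_j1_{\{|\xi_j|\le M\}}$. The
constants below do not depend on $M$. We have
$|\E\xi_j'|\le\E|\xi_j''|\le C/M$, and by (\ref{MZ})
\[
\sum_i\E\Big|\sum_jw_{ij}(\xi_j'-\E\xi_j')\Big|^4\le CM^4n/N^2\to0 .
\]
Cut $\{1,\dots,n\}$ into consecutive blocks $I$ of length $\lceil N\rceil$,
the last possibly shorter, and put $Q_I=N^{-1}\sum_{j\in I}|\xi_j''|$. Then
\[
\max_i\Big|\sum_jw_{ij}\xi_j''\Big|\le C\max_IQ_I,\qquad
\E Q_I\le\frac CM,\qquad\sum_I\Var Q_I\le\frac{Cn}{N^2}\to0 .
\]
Altogether $\max_i|\sum_jw_{ij}\xi_j|\le C/M+o_p(1)$, and $M$ is arbitrary.
\hfill$\Box$

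{\bf Proof of (\ref{key}).} Let $\ell=\lceil n^{1/4}/\rho\rceil$. By
(\ref{rates}),
\begin{equation}\label{ell}
\sqrt n/\ell\to0,\qquad\rho\sqrt\ell\to0 .
\end{equation}
Since $\rho^2\ge1/N$, we have $r<\ell\le N$ for large $n$. For
$a=1,\dots,\ell$ consider the sets of indices
\[
I_a=\{i:\ i\equiv a\bmod\ell\},\qquad
J_a=\{j:\ j\equiv a,a-1,\dots,a-r\bmod\ell\}.
\]
The $Z_i$ with $i\in I_a$ are functions of disjoint groups of errors, all
with indices in $J_a$. Let $\hat e^a$ and $\hat\beta^a$ be computed like
$\hat e$ and $\hat\beta$, but with $e_j$ replaced by $0$ for every
$j\in J_a$.

We first show that this replacement has little effect. By (\ref{weights})
and $\ell\le N$, the sum of $|w_{ij}|$ over all $j$ in a given residue
class is at most $C/\ell$. Therefore
\[
\|\hat e_j-\hat e_j^a\|_8
=\Big\|1_{J_a}(j)e_j-\sum_{k\in J_a}w_{jk}e_k\Big\|_8
\le C\big(1_{J_a}(j)+1/\ell\big),
\]
and (\ref{holder}) gives
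\begin{equation}\label{stable}
\|\hat\beta_i-\hat\beta_i^a\|_2\le
C\sum_j|w_{ij}|\big(1_{J_a}(j)+1_{J_a}(j+r+1)+1/\ell\big)\le C/\ell .
\end{equation}

For $i\in I_a$ we split the $i$th summand in (\ref{key}) into
$Z_iu_i+Z_iv_i$, where
\[
u_i=b(t_i)\{\phi(\hat\beta_i^a)-\phi(\beta_i)\},\qquad
v_i=b(t_i)\{\phi(\hat\beta_i)-\phi(\hat\beta_i^a)\}.
\]
By (\ref{mse}) and (\ref{stable}), $\E|Z_iv_i|\le C/\ell$ and
$\|u_i\|_2\le C(\rho+1/\ell)\le C\rho$. The last step uses
$1/\ell\le n^{-1/2}\le\rho$. Now condition on the errors with indices
outside $J_a$. For $i\in I_a$ the $u_i$ become constants, while the $Z_i$
keep their joint distribution and are independent and centered. Doob's
$L^2$ inequality yields
\[
\E\max_k\Big|\sum_{i\in I_a,\,i\le k}Z_iu_i\Big|^2
\le4\sum_{i\in I_a}\E Z_i^2\,\E u_i^2\le C\rho^2n/\ell .
\]
Adding the contributions of the $\ell$ classes, we see that the left-hand
side of (\ref{key}) has expectation at most
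\[
\frac C{\sqrt n}\Big(\frac n\ell+\ell\rho\sqrt{\frac n\ell}\,\Big)
=C\Big(\frac{\sqrt n}\ell+\rho\sqrt\ell\,\Big),
\]
which tends to zero by (\ref{ell}). \hfill$\Box$

\bigskip

{\Large References}

K. N. Berk (1973). A central limit theorem for $m$-dependent random
variables with unbounded $m$. Ann.\ Probab.\ 1, 352--354.

P. J. Bickel (1982). On adaptive estimation. Ann.\ Statist.\ 10, 647--671.

P. Billingsley (1968). Convergence of Probability Measures. Wiley, New
York.

J. Cao and M. P. Leung (2025). Neighborhood stability in double/debiased
machine learning with dependent data. arXiv:2511.10995.

Q. Chen, V. Syrgkanis and M. Austern (2022). Debiased machine learning
without sample-splitting for stable estimators. Advances in Neural
Information Processing Systems 35. arXiv:2206.01825.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey
and J. Robins (2018). Double/debiased machine learning for treatment and
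structural parameters. Econometrics Journal 21, C1--C68.

H. Dette and B. Hetzler (2008a). A simple test for the parametric form of
the variance function in nonparametric regression. Ann.\ Inst.\ Statist.\
Math., published online 2008.

H. Dette and B. Hetzler (2008b). A martingale-transform goodness-of-fit
test for the form of the conditional variance. arXiv:0809.4914.

H. Dette and A. Munk (1998). Testing heteroscedasticity in nonparametric
regression. J.\ Roy.\ Statist.\ Soc.\ B 60, 693--708.

H. Dette, N. Neumeyer and I. Van Keilegom (2007). A new test for the
parametric form of the variance function in nonparametric regression.
J.\ Roy.\ Statist.\ Soc.\ B 69, 903--917.

B. Hetzler (2008). Tests auf parametrische Struktur der Varianzfunktion in
der nichtparametrischen Regression. PhD thesis, Ruhr-Universit\"at Bochum.

E. V. Khmaladze (1981). Martingale approach in the theory of
goodness-of-fit tests. Theory Probab.\ Appl.\ 26, 240--257.

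E. V. Khmaladze and H. L. Koul (2004). Martingale transforms
goodness-of-fit tests in regression models. Ann.\ Statist.\ 32, 995--1034.

H. L. Koul (2002). Weighted Empirical Processes in Dynamic Nonlinear
Models. Lecture Notes in Statistics 166. Springer, New York.

Y. P. Mack and B. W. Silverman (1982). Weak and strong uniform consistency
of kernel regression estimates. Z.\ Wahrsch.\ Verw.\ Gebiete 61, 405--415.

A. Schick (1986). On asymptotically efficient estimation in semiparametric
models. Ann.\ Statist.\ 14, 1139--1151.

A. Schick (1987). A note on the construction of asymptotically linear
estimators. J.\ Statist.\ Plann.\ Inference 16, 89--105.

W. Stute, S. Thies and L. Zhu (1998). Model checks for regression: an
innovation process approach. Ann.\ Statist.\ 26, 1916--1934.

A. Velez (2024). Debiased machine learning with many cross-fitting folds.
arXiv:2411.01864, version of August 2026.

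\end{document}
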